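# Scale Drift in Personalized Federated Learning via Domain Adaptation: Exact Local Rates and the Loss of Sharing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The `PFL-DA` method of Shi and Kontar trains personal encoders and a shared decoder with $E$ local gradient steps of size $\eta/\sqrt t$. Its convergence guarantee assumes bounded gradients. We show that the guarantee does not extend to smooth models in which scale can pass freely between encoder and decoder. Consider full-gradient training with $E\ge2$, started with a small step near a minimizer that is nondegenerate apart from this symmetry. Let $\kappa=E(E-1)\eta^2\zeta^2$, where $\zeta>0$ measures client disagreement. For $\kappa<1/2$, the squared encoder scale grows like $t^\kappa$. If an explicit bias vector is nonzero, the squared gradient has exact order $t^{3\kappa-1}$. The published rate then fails for $1/6<\kappa<1/2$, and the gradient diverges for $1/3<\kappa<1/2$. For $\kappa>1/2$, the minimizer is unstable. In whitened linear regression with generic data, any $0<\kappa<1/2$ sends the personalized predictors of these runs to the purely local estimates, whatever the regularization weight. One rescaling per round restores a local $O(1/t)$ rate.

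**KEYWORDS:** Client heterogeneity; Diminishing stepsize; Federated learning; Lower bound; Scale invariance

## 1. Introduction

Federated learning (FL) lets connected devices fit models together while their data remain local. Since devices operate under different conditions, many FL methods share one part of a model and personalize the rest.

`PFL-DA` (Shi and Kontar 2023) follows this plan. Each client has its own encoder, and the clients jointly train a decoder. Each client also keeps a personal decoder, which a ridge penalty ties to the shared one. With stepsizes $\eta/\sqrt t$, Shi and Kontar prove that the squared gradient $G_{t,q}$ of the joint objective, at round $t$ and local step $q$, satisfies

$$\min_{t\le T,\;q<E}G_{t,q}=O\big(\log T/\sqrt T\big).\tag{1}$$

Their theorem assumes bounded, Lipschitz gradients. Such assumptions look mild, because a smooth loss satisfies them along any bounded trajectory. One might therefore expect (1) to hold for every smooth model trained with small steps near a good solution.

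This article shows that the expectation is false. Suppose the encoder ends with a linear layer and the decoder begins with one. Multiplying the first layer by a constant and dividing the second by it changes no prediction. Gradient flow conserves the difference of their squared norms. The server, however, averages only the decoder, and averaging reduces the mean squared norm. Client disagreement thus moves scale into the encoders in every round. This raises the effective stepsize of the decoder and weakens the ridge penalty.

Our contributions, all for full gradients and $E\ge2$, are as follows:

- For any smooth model with this symmetry, a bounded run with stepsizes $\eta/\sqrt t$ must accumulate at a stationary point where every client's gradient in the first decoder layer vanishes.
- Near a minimizer with disagreement that is nondegenerate apart from scale, we find the exact rates. When the leading bias is nonzero, transitions occur at $\kappa=1/6$, $1/3$ and $1/2$.
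- In whitened linear regression, the personalized predictors of these runs converge to those of individual training when $\kappa<1/2$. This can multiply the estimation error by the dimension.
- Faster stepsize decay, or one rescaling per round, removes the slowdown locally.

Section 1.1 reviews earlier work. Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary materials at the end.

### 1.1. Related Work

*Personalized modeling.* The encoder–decoder split appears in Liang et al. (2020), and the ridge penalty in `Ditto` (Li et al. 2021). Pillutla et al. (2022) analyze partially personalized models, and Xie et al. (2024) analyze regularized personal models. These nonconvex guarantees assume a uniform smoothness constant. We show that training can itself make the gradients unbounded.

*Bias of local steps.* The second-order expansion of local updates is well known (Nichol, Achiam, and Schulman 2018). Lim, Kim, and Moon (2025) express it as a modified loss that rewards gradient dispersion. Mangold et al. (2024) compute the first-order bias of federated averaging for strongly convex losses, and our vector $J$ is the corresponding term. Charles and Rush (2021) exhibit periodic server dynamics. The new element here is the feedback between this bias and the scale of the personal parameters, which changes the convergence exponent.

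*Conservation laws.* Du, Hu, and Lee (2018) prove that gradient flow conserves differences of squared layer norms. Kunin et al. (2021) study how finite steps break such laws. Our starting identity adds one-sided averaging to their calculation. The link between parameter scale and effective stepsize is familiar from normalized networks (Li and Arora 2020), and rescaling layers during training was proposed by Stock et al. (2019).

## 2. Model Description

There are $N$ clients, and $\operatorname{avg}_i$ denotes $N^{-1}\sum_{i=1}^N$. Client $i$ has empirical risk $F_i(w,\beta_i)$, where $w$ is the shared decoder and $\beta_i$ is its encoder. The joint objective is $F=\operatorname{avg}_iF_i(w,\beta_i)$.

On the joint parameter space we use the squared norm $\|w\|^2+\operatorname{avg}_i\|\beta_i\|^2$ and take gradients in its inner product. Thus

$$\|\nabla F\|^2=\|\operatorname{avg}_i\nabla_wF_i\|^2+\operatorname{avg}_i\|\nabla_{\beta}F_i\|^2 .$$

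### 2.1. Scale Symmetry

Split the parameters as $w=(u,v)$ and $\beta_i=(b_i,h_i)$. The blocks $v$ and $h_i$ may be absent. We assume throughout that each $F_i$ is $C^3$ and that

$$F_i(u/k,\,v,\,kb_i,\,h_i)=F_i(u,v,b_i,h_i)\qquad\text{for all }k>0.\tag{2}$$

The symmetry holds when $b_i$ parameterizes a final linear layer of the encoder and $u$ is the weight matrix of the first decoder layer.

The transformation in (2) multiplies $\nabla_uF_i$ by $k$. Unless the loss is independent of $u$, a gradient bound can therefore hold only on a restricted set, such as the trajectory. Our results do not contradict the theorem of Shi and Kontar. They determine what happens when its boundedness hypothesis is no longer assumed.

### 2.2. Training Algorithm

We study Algorithms 1–3 of Shi and Kontar with full participation, full gradients and a fixed $E\ge2$. In round $t$, client $i$ starts from $(w^t,\beta_i^t)$ and takes $E$ simultaneous gradient steps of size $\eta_t$ on $F_i$. It keeps the resulting encoder, and the server averages the resulting decoders.

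The client also updates its personal decoder $\gamma_i$ by $E$ gradient steps of size $\eta_t$ on

$$F_i(\gamma_i,\beta_i^t)+\lambda\|\gamma_i-w^t\|^2.\tag{3}$$

The quantity $G_{t,q}$ in (1) is $\|\nabla F\|^2$ at the averaged decoder and the current encoders after $q$ local steps.

Rounds are numbered $t=t_0,t_0+1,\dots$. The original schedule is $\eta_t=\eta/\sqrt t$ with $t_0=1$. A larger $t_0$ omits its initial, largest steps.

### 2.3. The Drift Exponent

Write $b=(b_i)_i$ and $y=(v,(h_i)_i)$. Define the *scale* and the *imbalance* by

$$B=\operatorname{avg}_i\|b_i\|^2,\qquad Q=B-\|u\|^2 .$$

For $B>0$, the *normalized state* is

$$z=(\bar u,y,\bar b)=(\sqrt B\,u,\;y,\;b/\sqrt B).$$

It has scale one and the same losses as the original parameters.

We call $z^*=(u^*,y^*,b^*)$ a *regular minimizer* if it has scale one, $\nabla F(z^*)=0$, and $\nabla^2F(z^*)$ is positive definite on the subspace

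$$\mathcal T=\{(\delta u,\delta y,\delta b):\langle\delta b,b^*\rangle=0\}.$$

This is the usual second-order condition with the scale held fixed. At such a point, set

$$\zeta^2=\operatorname{avg}_i\|\nabla_uF_i\|^2,\qquad J=\operatorname{avg}_i\nabla^2_{uu}F_i\,\nabla_uF_i,\qquad \kappa=E(E-1)\eta^2\zeta^2.$$

The gradients $\nabla_uF_i$ average to zero at $z^*$, so $\zeta^2$ is their variance.

For $K\ge1$, a run has an *$(\varepsilon,K)$-start* if

$$1/K\le B_{t_0}\le K,\qquad\|z_{t_0}-z^*\|\le\varepsilon,\qquad\eta_{t_0}\le\varepsilon .$$

## 3. Theoretical Analysis

### 3.1. Convergence

The first result holds for every initialization and needs no nondegeneracy.

**Theorem 3.1.** *Suppose $\eta_t\to0$ and $\sum_t\eta_t^2=\infty$. If the iterates $(w^t,(\beta_i^t)_i)$ are bounded, they have a limit point at which $\nabla F=0$ and $\nabla_uF_i=0$ for every client $i$.*

In particular, under the schedule $\eta/\sqrt t$, the parameters cannot converge to a point where the clients disagree about $u$. The next theorem describes what they do instead.

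**Theorem 3.2.** *Let $z^*$ be a regular minimizer with $\zeta>0$, and fix $K\ge1$.*

*(a) For each $\kappa_0<1/2$ there is $\varepsilon>0$ with the following property. If $\eta_t=\eta/\sqrt t$ and $0<\kappa\le\kappa_0$, every run with an $(\varepsilon,K)$-start satisfies, for some $c_*>0$ and all $q<E$,*

$$B_t\sim c_*t^{\kappa},\qquad \|z_t-z^*\|=O(t^{\kappa-1/2}),\tag{4}$$

$$G_{t,q}=\Big(\tfrac14(E-1)^2\eta^2c_*^3\|J\|^2+o(1)\Big)\,t^{3\kappa-1}.\tag{5}$$

*If $J\neq0$, then also $F(z_t)-F(z^*)\asymp t^{2\kappa-1}$.*

*(b) Suppose $J\ne0$. Let $\eta_t=\eta t^{-p}$, where either $p=1/2$ and $\kappa>1/2$, or $0\le p<1/2$. There are $\rho,\varepsilon>0$ such that every run with an $(\varepsilon,K)$-start has $\|z_t-z^*\|>\rho$ at some round. The constants do not depend on $t_0$, and for $p<1/2$ they do not depend on $\eta$.*

Part (b) applies even to a run that starts exactly at the minimizer with arbitrarily small steps. Table 1 summarizes the regimes.

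**Table 1.** Local behavior for $\eta_t=\eta/\sqrt t$ and $J\ne0$.

| Drift exponent | Normalized state | Squared gradient |
|---|---|---|
| $0<\kappa\le1/6$ | converges | $O(t^{-1/2})$ |
| $1/6<\kappa<1/3$ | converges | vanishes more slowly than (1) |
| $\kappa=1/3$ | converges | has a positive limit |
| $1/3<\kappa<1/2$ | converges | tends to infinity |
| $\kappa>1/2$ | leaves a fixed neighborhood | no rate claimed |

Taking the best iterate does not rescue (1). By (5), only finitely many $G_{t,q}$ vanish when $J\ne0$. For $1/6<\kappa<1/2$, a run begun after the last such zero has $\min_{t\le T,q}G_{t,q}\asymp T^{\min(3\kappa-1,0)}$.

The exponent $p=1/2$ is exactly the critical one, and the slowdown is caused by scale alone.

**Theorem 3.3.** *Let $z^*$ be a regular minimizer with $\zeta>0$, fix $K\ge1$, and let $\eta_t=\eta t^{-p}$. For sufficiently small $\varepsilon$, every run with an $(\varepsilon,K)$-start has $G_{t,q}=O(\eta_t^2)$ in each of the following cases:*

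1. *$1/2<p<1$ and $\sum_{t\ge t_0}\eta_t^2\le\varepsilon^2$.*
2. *$0<p<1$, and the parameters are replaced by their normalized state after every round.*

The second option requires each client to send and receive one extra scalar per round. At $p=1/2$, it gives $O(1/t)$ for every $\kappa$.

### 3.2. Mathematical Proof of Concept

Let each encoder be a gain, $\Phi_{b_i}(x)=b_ix$ with $b_i\in\mathbb R$. Let the decoder be $g_u(\phi)=\langle u,\phi\rangle$ with $u\in\mathbb R^d$, where $d,N\ge2$. With squared loss and whitened local designs, up to constants,

$$F_i(u,b_i)=\tfrac12\|b_iu-a_i\|^2,\tag{6}$$

where $a_i$ is the least-squares estimate from client $i$'s own data.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\operatorname{avg}_ia_ia_i^\top$, with leading unit eigenvector $\omega$. At scale one,

$$F=\tfrac12\|u-\operatorname{avg}_ib_ia_i\|^2-\tfrac12\|\operatorname{avg}_ib_ia_i\|^2+\text{const}.$$

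The second term is a Rayleigh quotient in $b$. Hence, if $\mu_1>\mu_2$, a regular global minimizer is

$$u^*=\sqrt{\mu_1}\,\omega,\qquad b_i^*=\langle a_i,\omega\rangle/\sqrt{\mu_1}.$$

The residuals $r_i=a_i-b_i^*u^*$ are orthogonal to $u^*$ and satisfy $\operatorname{avg}_ib_i^*r_i=0$. Direct differentiation gives

$$\zeta^2=\operatorname{avg}_i(b_i^*)^2\|r_i\|^2,\qquad J=-\operatorname{avg}_i(b_i^*)^3r_i .$$

Call the data *generic* if $\mu_1>\mu_2$, every $b_i^*\neq0$, and $J\ne0$. These conditions imply $\zeta>0$, and they hold for almost every $(a_i)_i$. Indeed, almost everywhere the leading singular value is simple and the $|b_i^*|$ are distinct and nonzero. Given $(u^*,b^*)$, the vector $J$ is then a nonzero linear function of the admissible residuals.

**Corollary 3.4.** *Consider (6) with generic data and any run covered by Theorem 3.2(a). For every $\lambda\ge0$ and all initial personal decoders,*

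$$\|b_i^t\gamma_i^t-a_i\|=O(t^{-\kappa})\qquad\text{for every }i.$$

The limiting personalized predictor is thus the one that the client would obtain without communicating. The corollary includes the original schedule, $t_0=1$, for all sufficiently small $\eta$.

Sampling noise alone produces this effect. Suppose all clients have the same true coefficient $m\neq0$, and the $a_i$ are independent $\mathcal N(m,\sigma^2I_d/n)$ vectors. The data are then generic almost surely. As $N\to\infty$, we have $\omega\omega^\top\to mm^\top/\|m\|^2$ almost surely. By dominated convergence, the shared fit $b_i^*u^*=\omega\omega^\top a_i$ has mean squared error tending to $\sigma^2/n$. The limit $a_i$ in Corollary 3.4 has error $d\sigma^2/n$.

For two local steps, the restriction on the start can be removed from the negative conclusions.

**Proposition 3.5.** *Consider (6) with generic data, $E=2$ and $\eta_t=\eta/\sqrt t$. Take any $t_0\ge1$ and any initialization. If $b_i^tu^t\to b_i^*u^*$ for all $i$, then $\kappa\le1/2$. If in addition $\kappa<1/2$, then (4), (5) and the conclusion of Corollary 3.4 hold, possibly with $z^*$ replaced by $-z^*$.*

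For $\kappa>1/2$, therefore, no initialization makes these fitted coefficients converge to the optimum.

As a concrete instance, take two clients with $a_1=(4,1)$ and $a_2=(2,-2)$. Then $(\mu_1,\mu_2)=(10,5/2)$, $\zeta^2=8/5$ and $J=(0,-24/10^{3/2})$. With $E=10$, we get $\kappa=144\eta^2$. The three transitions in Table 1 occur at $\eta\approx0.034$, $0.048$ and $0.059$.

## 4. Conclusion

Averaging only one side of a scale symmetry produces a drift of order $\eta_t^2$ per round. Under the `PFL-DA` schedule, this drift accumulates to a power of $t$. Heterogeneity then enters the exponent of the convergence rate. In the linear example, the drift also erases the penalty through which personalized decoders share information.

We have not determined the behavior at $\kappa=1/2$, or the eventual behavior after the escape in Theorem 3.2(b). Regularity also excludes models with further continuous symmetries, although Theorem 3.1 still applies to them. Finding the rates for matrix-valued encoders, where several scales can drift at once, is a natural next problem.

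## Supplementary Materials

A superscript $+$ denotes the value at the next round. The positive constants $c,C$ may change from line to line.

### A. The Imbalance Identity and Proof of Theorem 3.1

**Lemma A.** *Let $g_{i,q}$ and $k_{i,q}$ be $\nabla_uF_i$ and $\nabla_bF_i$ at client $i$'s $q$th local iterate, for $0\le q<E$. Then*

$$\frac{Q^+-Q}{\eta_t^2}=\operatorname{avg}_i\sum_q\|k_{i,q}\|^2+2\operatorname{avg}_i\sum_{q<q'}\langle g_{i,q},g_{i,q'}\rangle-\Big\|\operatorname{avg}_i\sum_qg_{i,q}\Big\|^2.\tag{7}$$

*Proof.* Differentiating (2) at $k=1$ gives $\langle u,\nabla_uF_i\rangle=\langle b_i,\nabla_bF_i\rangle$. A local step therefore changes $\|b_i\|^2-\|u_i\|^2$ by exactly $\eta_t^2(\|k_{i,q}\|^2-\|g_{i,q}\|^2)$, where $u_i$ is the client's copy of $u$.

Averaging then reduces $\operatorname{avg}_i\|u_i\|^2$ by the variance of these copies, which is

$$\eta_t^2\Big(\operatorname{avg}_i\Big\|\sum_qg_{i,q}\Big\|^2-\Big\|\operatorname{avg}_i\sum_qg_{i,q}\Big\|^2\Big).$$

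Adding the two contributions gives (7). ∎

*Proof of Theorem 3.1.* All local iterates lie in a compact set, so local gradients change by $O(\eta_t)$ within a round. The round moves the parameters by $-E\eta_t(\nabla F+O(\eta_t))$. Taylor's theorem and Young's inequality give, for large $t$,

$$F^+\le F-\tfrac12E\eta_t\|\nabla F\|^2+C\eta_t^3.$$

Put $Z=\operatorname{avg}_i\|\nabla_uF_i\|^2$, evaluated at the start of the round. By (7),

$$Q^+-Q\ge\eta_t^2\big(E(E-1)Z-E^2\|\nabla F\|^2\big)-C\eta_t^3 .$$

Hence, for large $t$,

$$(Q-F)^+-(Q-F)\ge\eta_t^2\big(Z+\|\nabla F\|^2-C\eta_t\big).$$

Since $Q-F$ is bounded and $\sum\eta_t^2=\infty$, we get $\liminf(Z+\|\nabla F\|^2)=0$. Compactness supplies the required limit point. ∎

### B. One Round Near a Regular Minimizer

Let $\Pi$ be the orthogonal projection onto $\mathcal T$. Near $z^*$, use $x=\Pi(z-z^*)$ as a coordinate for normalized states. Its blocks $x_1,x_2,x_3$ correspond to $\bar u,y,\bar b$. We have $z-z^*=x+O(\|x\|^2)$.

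Let $H\succ0$ be the restriction of $\Pi\nabla^2F(z^*)$ to $\mathcal T$, and let $\Delta=F(z)-F(z^*)$. Then

$$\Pi\nabla F(z)=Hx+O(\|x\|^2),\qquad \Delta\asymp\|x\|^2\asymp\|\nabla F(z)\|^2 .\tag{8}$$

Define the effective stepsize and the step matrix by

$$s=\eta_tB,\qquad D=E\operatorname{diag}(sI,\ \eta_tI,\ (\eta_t/B)I).$$

With $Z=\operatorname{avg}_i\|\nabla_uF_i\|^2$ as above, put $j=\frac{E-1}{4}\Pi\nabla Z(z^*)$. Its first block is $j_1=\frac{E-1}2J$.

**Lemma B.** *Fix $B_{\min}>0$. Uniformly over $B\ge B_{\min}$ and sufficiently small $\|x\|$ and $s$, we have $B^+/B\in[1/2,2]$ and*

$$x^+=x-D(Hx-sj+e),\qquad\|e\|\le C(\|x\|+s)\big(\|x\|+s+B^{-1}\big),\tag{9}$$

$$Q^+-Q=\eta_t^2B\big(E(E-1)\zeta^2+O(\|x\|+s)\big).\tag{10}$$

*If also $B\le B_{\max}$, then for small $\eta_t$, with constants depending on $B_{\max}$,*

$$\Delta^+\le(1-c\eta_t)\Delta+C\eta_t^3.\tag{11}$$

*Proof.* Rescale all local iterates using the value of $B$ at the start of the round. By (2), the original $u$-gradient is $\sqrt B$ times the rescaled one. The original $b$-gradient is $1/\sqrt B$ times the rescaled one. The rescaled iterates therefore follow gradient descent with block stepsizes $s,\eta_t,\eta_t/B$, all of which are $O(s)$.

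After $q$ steps, client $i$ has moved by

$$-qs\big(\nabla_uF_i(z^*),0,0\big)+O\big(s(\|x\|+s+B^{-1})\big).$$

Applying $\nabla^2F_i$ to $(\nabla_uF_i,0,0)$ gives $\frac12\nabla\|\nabla_uF_i\|^2$. Expand the local gradients, sum over $q$, and average the shared blocks. The state before renormalization is

$$z'=z-D\Big(\nabla F(z)-\tfrac{E-1}4s\nabla Z(z^*)+O\big(s(\|x\|+s+B^{-1})\big)\Big).\tag{12}$$

Its last block has norm $\|b'\|=1+O((\eta_t/B)(\|x\|+s))$, and $B^+/B=\|b'\|^2$.

Renormalization multiplies the first block by $\|b'\|$ and divides the last block by it. After division by the corresponding entries of $D$, these operations contribute $O((\|x\|+s)/B^2)$ to $e_1$ and $O((\|x\|+s)^2)$ to $e_3$. Together with (8) and (12), this proves (9).

In the original coordinates,

$$g_{i,q}=\sqrt B\big(\nabla_uF_i(z^*)+O(\|x\|+s)\big),\qquad k_{i,q}=B^{-1/2}O(\|x\|+s).$$

Substitution in (7) proves (10).

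If $B\le B_{\max}$, all entries of $D$ have order $\eta_t$, and $z'=z-D(\nabla F(z)+O(\eta_t))$. Thus

$$F(z^+)=F(z')\le F(z)-c\eta_t\|\nabla F(z)\|^2+C\eta_t^3.$$

Now (8) gives (11). ∎

As $B$ grows, the three blocks move on separate time scales. We control them with a weighted maximum norm, a standard device for asynchronous iterations (Bertsekas and Tsitsiklis 1989).

**Lemma C.** *There are $\vartheta,C>0$, depending only on $H$ and its blocks, with the following property. Suppose that, for $t\ge t_1$,*

$$X_{t+1}=X_t-D_t(HX_t+e_t),\qquad\|e_t\|\le\vartheta\|X_t\|+\epsilon_t,$$

*where $D_t=\operatorname{diag}(d_{1,t}I,d_{2,t}I,d_{3,t}I)$, $0<d_{1,t}\le\vartheta$ and $0<d_{l+1,t}\le\vartheta d_{l,t}$. Then*

$$\|X_t\|\le C\max\Big(\|X_{t_1}\|,\ \max_{t_1\le t'<t}\epsilon_{t'}\Big).$$

*This bound uses the hypotheses only before round $t$. If moreover $\epsilon_t\to0$ and $\sum_td_{3,t}=\infty$, then $X_t\to0$.*

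*Proof.* Factor $H=LSL^\top$, with $L$ block unit lower triangular and $S$ block diagonal and positive definite. Let $\nu$ be the least eigenvalue of $S$, and set $\xi=SL^\top X$. Then

$$\xi^+=\xi-SL^\top D(L\xi+e).$$

Block row $l$ of $L^\top D$ contains $d_lI$ on the diagonal. Its other entries are $O(\vartheta d_l)$. For $\vartheta\le\min(1,1/\|S\|)$, it follows that

$$\|\xi_l^+\|\le(1-\nu d_l)\|\xi_l\|+C_0d_l\Big(\sum_{l'<l}\|\xi_{l'}\|+\vartheta\|\xi\|+\epsilon_t\Big),$$

where $C_0$ depends only on $L$ and $S$.

Put $M=\max(1,8C_0/\nu)$, $V_l=M^{-l}\|\xi_l\|$ and $V=\max_lV_l$. If also $\vartheta\le\nu/(12C_0M^3)$, then

$$V_l^+\le(1-\nu d_l)V_l+\nu d_l\big(V/2+C_0\epsilon_t/\nu\big).$$

Hence $V^+\le\max(V,2C_0\epsilon_t/\nu)$. Since $V$ is a norm of $X$, the first claim follows.

Under the additional hypotheses, $V$ is bounded and each $\sum_td_{l,t}$ diverges. The same recursion gives $\limsup V_l\le\frac12\limsup V$ for every $l$. Therefore $V\to0$. ∎

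### C. Exact Asymptotics

**Lemma D.** *Let $\zeta>0$ and $\eta_t=\eta/\sqrt t$. Suppose a run has $z_t\to z^*$, $s_t\to0$ and $\liminf B_t>0$. Then $\kappa\le1/2$. If $\kappa<1/2$, all conclusions of Theorem 3.2(a) hold.*

*Proof.* By (10), $Q_{t+1}-Q_t=(\kappa+o(1))B_t/t$, so $Q_t\to\infty$. Since

$$Q=B-\|\bar u\|^2/B,\tag{13}$$

we have $B_t\to\infty$ and $Q_t/B_t=1+O(B_t^{-2})$. Consequently,

$$\log\frac{Q_{t+1}}{Q_t}=\frac{\kappa+O(\|x_t\|+s_t+B_t^{-2}+t^{-1})}{t}.\tag{14}$$

Thus $B_t=t^{\kappa+o(1)}$ and $s_t=t^{\kappa-1/2+o(1)}$. The hypothesis $s_t\to0$ forces $\kappa\le1/2$.

Now assume $\kappa<1/2$. Set $\tilde s_t=\eta_tQ_t$, so that $s_t/\tilde s_t\to1$ and $\tilde s_t/\tilde s_{t+1}=1+O(1/t)$. Define

$$X_t=x_t/\tilde s_t-H^{-1}j .$$

Dividing (9) by $\tilde s_t$ gives

$$x_{t+1}/\tilde s_t-H^{-1}j=X_t-D_t(HX_t+e_t'),\qquad\|e_t'\|=o(1)(1+\|X_t\|).$$

Replacing $\tilde s_t$ by $\tilde s_{t+1}$ on the left adds $O(1/t)(1+\|X_t\|)$. This term can be absorbed into $e_t'$, because

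$$\|D_t^{-1}\|/t=s_t/(E\eta^2)\to0.$$

Also $d_{3,t}=E\eta^2/(ts_t)$ is not summable. Lemma C, applied from a sufficiently late round, yields $X_t\to0$. That is,

$$x_t=s_t\big(H^{-1}j+o(1)\big).\tag{15}$$

The errors in (14) are now summable. Hence $B_t\sim Q_t\sim c_*t^\kappa$ for some $c_*>0$, which proves (4). If $J\ne0$, then $j\ne0$, and (8) gives $\Delta_t\asymp s_t^2\asymp t^{2\kappa-1}$.

By (8) and (15), $\nabla F(z_t)=O(s_t)$ and $\nabla_uF(z_t)=s_t(j_1+o(1))$. In rescaled coordinates, the averaged state after $q$ local steps is

$$z_t-\tfrac qED_t\big(\nabla F(z_t)+O(s_t)\big)=z_t+O(s_t^2).$$

Both gradient estimates therefore hold at that state too. Converting its gradients to the original coordinates gives

$$G_{t,q}=B_t\|\nabla_uF\|^2+\|\nabla_yF\|^2+B_t^{-1}\|\nabla_bF\|^2=B_ts_t^2\big(\|j_1\|^2+o(1)\big).$$

Since $B_ts_t^2\sim\eta^2c_*^3t^{3\kappa-1}$, this is (5). ∎

### D. Proofs of Theorems 3.2 and 3.3

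Set $B_{\min}=1/(2K)$ and fix a tolerance $\tau\in(0,1/2]$. Call a round *safe* if $z$ lies in the coordinate neighborhood, $\|x\|\le\rho_0$ and $s\le\rho_0$. Choose $\rho_0$ small enough that:

- Lemma B applies at safe rounds with $B\ge B_{\min}$;
- the bracket in (10) is then within a factor $1\pm\tau$ of $E(E-1)\zeta^2$;
- $\|\bar u\|^2$ varies by at most $1/(2K^2)$ over safe states.

As long as all rounds have been safe, $Q$ increases and $B\ge B_{\min}$. To see this by induction, note that (10) gives the increase. If a safe round had $B<1/(2K)$, then (13) would give the contradiction

$$Q<\frac1{2K}-K\|\bar u\|^2\le\frac1K-K\|\bar u_{t_0}\|^2\le Q_{t_0}.$$

*Proof of Theorem 3.2(a).* Choose $\tau$ so that $\kappa_1=\kappa_0(1+\tau)/(1-\tau)<1/2$. Shrink $\rho_0$ and choose $\bar B\ge2K$ so that, at every safe round with $B\ge\bar B/2$,

$$Q\ge(1-\tau)B,\qquad Es\le\vartheta,\qquad B^{-1}\le\vartheta,\qquad\|e-sj\|\le\vartheta\|x\|+Cs .$$

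This is possible by (9) and (13). These choices do not depend on $\varepsilon$.

Let $t_1$ be the first round with $B\ge\bar B$. Through that round, induction using (11) gives $B\le2\bar B$, $s\le2\bar B\varepsilon$ and $\Delta\le C\varepsilon^2$. All these rounds are safe if $\varepsilon$ is small. Moreover, $t_1$ is finite, because otherwise (10) would give $B\ge Q\to\infty$.

From $t_1$ onward, while rounds remain safe, we have $B_t\ge Q_t\ge Q_{t_1}\ge\bar B/2$. Equation (10) then gives $Q_{t+1}\le(1+\kappa_1/t)Q_t$. Therefore

$$s_t\le C\varepsilon\,(t/t_1)^{\kappa_1-1/2}.$$

Lemma C, with $\epsilon_t=Cs_t$, gives $\|x_{t+1}\|\le C\varepsilon$. Also $s_{t+1}\le2s_t\le C\varepsilon$. For small $\varepsilon$, the next round is safe, so every round is safe.

It follows that $s_t\to0$ and $\sum_td_{3,t}=\sum_tE\eta_t^2/s_t=\infty$. Lemma C gives $x_t\to0$, and Lemma D finishes the proof. ∎

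*Proof of Theorem 3.2(b).* If $p=1/2$, choose $\tau$ with $(1-\tau)\kappa>1/2$. Otherwise take $\tau=1/2$. Let $s_0<\min(\rho_0/2,1/K)$ be small, and put $\rho=s_0^3$ and $\varepsilon=s_0^4$. Then $s_{t_0}<s_0$. Suppose that $\|z_t-z^*\|\le\rho$ for all $t$.

Assume first that $s_t<s_0$ for all $t$. Then every round is safe, and

$$Q_{t+1}-Q_t\ge(1-\tau)E(E-1)\zeta^2\eta_t^2\max(B_{\min},Q_t).$$

So $Q_t$ eventually becomes positive. It then grows at least as a constant times $t^{(1-\tau)\kappa}$ if $p=1/2$, and faster than every power if $p<1/2$. In both cases $s_t\ge\eta_tQ_t\to\infty$, a contradiction.

There is thus a first round with $s_t\ge s_0$. At that round, $s_t\le2s_0$ and $B_t^{-1}=\eta_t/s_t\le s_0$. The first block of (9) gives

$$\bar u_{t+1}-\bar u_t=Es_t^2j_1+O(s_0^3).$$

Since $j_1\ne0$, this vector has norm greater than $2\rho$ when $s_0$ is small. This contradicts the supposition. ∎

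*Proof of Theorem 3.3.* In case 1, take $\rho_0\le1$ and $B_{\max}=K+\|u^*\|+2$. While rounds are safe and $B\le B_{\max}$, equations (10) and (11) give $Q^+\le K+C\varepsilon^2$ and $\Delta^+\le C\varepsilon^2$. Equation (13) implies $B\le\max(Q,0)+\|\bar u\|$. For small $\varepsilon$, both conditions therefore persist forever.

In case 2, we have $B=1$ after the first round, and (11) again keeps $\Delta\le C\varepsilon^2$.

In either case, (11) holds at every round. Since $p<1$, we have $\eta_t^2/\eta_{t+1}^2=1+o(\eta_t)$. The ratio $R_t=\Delta_t/\eta_t^2$ thus eventually satisfies $R_{t+1}\le(1-c\eta_t)R_t+C\eta_t$, so it is bounded.

The scale is bounded above and away from zero, and local steps move the state by $O(\eta_t)$. Now (8) gives $G_{t,q}=O(\eta_t^2)$. ∎

### E. Proofs for the Linear Model

*Proof of Corollary 3.4.* Fix a client, and write $\pi=b_i^t\gamma_i$ during round $t$. A gradient step on (3) gives

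$$\pi-a_i\ \longleftarrow\ \big(1-\eta_t((b_i^t)^2+2\lambda)\big)(\pi-a_i)+2\lambda\eta_t(b_i^tu^t-a_i).$$

By (4) and $b_i^*\ne0$, we have $\eta_t(b_i^t)^2\asymp t^{\kappa-1/2}\to0$. The last term of the update is $O(t^{-1/2})$.

Between rounds, $\pi$ is multiplied by $b_i^{t+1}/b_i^t$. By (12) and (15), this factor is $1+O(\eta_ts_t/B_t)=1+O(1/t)$. Hence $A_t=\|b_i^t\gamma_i^t-a_i\|$ satisfies, for large $t$,

$$A_{t+1}\le(1-ct^{\kappa-1/2})A_t+Ct^{-1/2}.$$

Since $1/t=o(t^{\kappa-1/2})$, the sequence $R_t=t^\kappa A_t$ eventually satisfies

$$R_{t+1}\le(1-ct^{\kappa-1/2})R_t+Ct^{\kappa-1/2}.$$

It is therefore bounded. ∎

*Proof of Proposition 3.5.* Convergence of the fitted coefficients implies that $z_t$ approaches the set $\{z^*,-z^*\}$. The algorithm commutes with $(u,b)\mapsto(-u,-b)$. In any one-round calculation, we may thus assume $z_t=z^*+o(1)$. Let $(u_i',b_i')$ be client $i$'s rescaled state after its first local step.

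*Step 1: $s_t\to0$.* Suppose $s_t\ge s_0>0$ along a subsequence. There $\eta_t/B_t=\eta_t^2/s_t\to0$, so

$$b_i'=b_i^*+o(1),\qquad u_i'=\bar u+s_t\big(b_i^*r_i+o(1)\big).$$

The second step replaces $u_i'$ by $u_i'+s_tb_i'(a_i-b_i'u_i')$. Since $\operatorname{avg}_ib_i^*r_i=0$, the averaged decoder is

$$u^*+s_t^2\big(J+o(1)\big).$$

The vector $J$ is nonzero and orthogonal to $u^*$. The angle between this decoder and the line $\mathbb Ru^*$ is therefore bounded away from zero. This contradicts convergence of the fitted coefficients.

*Step 2: $\liminf B_t>0$.* Put $\delta=\max_i|b_i'-\bar b_i|$. Then $B_t\delta=\eta_t\max_i|\nabla_bF_i(z_t)|\to0$. Step 1 gives $u_i'=u^*+o(1)$.

The rescaled gradients at $(u_i',b_i')$ are consequently

$$\nabla_uF_i=-b_i^*r_i+o(1)+O(\delta+\delta^2),\qquad\nabla_bF_i=(b_i'-\bar b_i)\|u_i'\|^2+o(1).$$

The last two terms of (7) thus sum to at least

$$B_t\big(2\zeta^2-o(1)-C(\delta+\delta^4)\big).$$

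For large $t$, this is positive whenever $\delta\le\delta_0$, for a small fixed $\delta_0>0$.

If $\delta>\delta_0$, the sum is at least $-CB_t\delta^4$, while the first term of (7) is at least $c\delta^2/B_t$. The first term dominates, because $B_t\delta\to0$.

So $Q_t$ is eventually increasing. Since $u^*\ne0$, equation (13) gives $\liminf B_t>0$.

*Step 3: conclusion.* All rescaled stepsizes now tend to zero, so $z_t$ converges to one of $\pm z^*$. Lemma D applies, and for $\kappa<1/2$ so does the proof of Corollary 3.4. ∎
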